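# A Short Proof of the Synchronization Criteria for Nonlinear Power Systems with Bus Network Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected lossless networks of classical generators with positive voltage amplitudes. Mlinarić, Ishizaki, Chakrabortty, Grundel, Benner, and Imura determined when two generators of equal inertia are synchronized together with their buses. Their dampings, input powers, and amplitudes must agree and, if there are at least three generators, exchanging the two must leave the Kron-reduced coupling matrix unchanged. First, we give a short proof of this theorem, in which a dimension count replaces the entrywise analysis. Next, we obtain their two theorems on partitions from the same argument, with no further computation. Finally, we illustrate that the argument also yields a criterion for unequal inertias.

## I. Introduction

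The generators of a power grid interact through a graph of buses and transmission lines, and this graph restricts which of them can move in unison (see [2] for a survey of synchronization). Mlinarić et al. [1] call two generators synchronized if, whenever they start with equal phases and frequencies, their phases and bus voltages agree at all times. For a connected lossless network and a pair of equal inertia, their main theorem [1, Theorem 2] characterizes this property by symmetry.

The proof in [1] expands the equations trigonometrically and extracts five families of scalar identities. It then excludes unequal amplitudes by contradiction, simplifies the identities in two corollaries, and returns to matrices through lemmas on permutation symmetry. Weak synchronization of a partition [1, Theorem 11] requires a second computation.

Here we obtain both results from one short proposition. The idea is to examine the bus voltages before the dynamics. The voltage requirement makes an injective linear map send the subspace of synchronous vectors into itself, and therefore onto itself. A preimage of the vector of ones then shows that the amplitudes agree. After that, the only network parameter left for the dynamics to constrain is one scalar per generator. The argument applies to any partition and any positive inertias.

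The description of cluster synchronization by invariant subspaces and equitable partitions is well established; see [3], [4] for Kuramoto oscillators and [5] for coupled cell networks. Partitions adapted to vertex weights appear in [6] for linear systems. Symmetry and generator synchronization are also treated in [7], whose text we have not examined. Our comparison is with the proof in [1], the simplest one known to us, and Remark 4 lists the ideas that we retain from it.

Section II fixes the model. Section III proves the main theorem, and Section IV deduces the results on partitions. Section V contains an example. The Appendix proves the standard facts about Kron reduction that we use, so no result of [1] is assumed.

## II. System Description

We use the model of [1], with the notation of Table I.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $\imath$, $\Im z$, $\overline z$ | imaginary unit, imaginary part, complex conjugate |
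| $x\circ y$ | entrywise product |
| $\mathbf 1$, $e_k$ | vector of ones, $k$th unit vector |
| $\mathcal G=\{1,\dots,n\}$ | labels of the generators and of their buses |
| $E_i$, $\delta_i$ | constant voltage amplitude and phase of generator $i$ |
| $V_i$, $\theta_i$ | voltage amplitude and phase of bus $i$ |
| $M$, $D$ | diagonal matrices of inertias $M_i>0$ and dampings $D_i\ge0$ |
| $f\in\mathbb R^n$ | constant input powers |

Generator $i$ is attached to bus $i$ by a reactance $\chi_i>0$, and $L_{\mathrm D}:=\operatorname{diag}(\chi_1^{-1},\dots,\chi_n^{-1})$. There may be further buses without a generator. The buses form a connected graph with line reactances $\chi_{ij}>0$. Its Laplacian $L$ has weights $\chi_{ij}^{-1}$ and is split into blocks with the generator buses first.

The amplitudes $E_i$ are positive throughout. This convention is implicit in [1], where amplitudes are cancelled in the proofs; for $E=0$, the network would have no effect at all.

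Let $\boldsymbol E:=[E_ie^{\imath\delta_i}]_{i\in\mathcal G}$ and $\boldsymbol V:=[V_ie^{\imath\theta_i}]_{i\in\mathcal G}$, and let $\boldsymbol U$ collect the voltages of the other buses. The power system is

$$
M\ddot\delta+D\dot\delta=f-\Big[\frac{E_iV_i}{\chi_i}\sin(\delta_i-\theta_i)\Big]_{i\in\mathcal G},\tag{1a}
$$

$$
\begin{bmatrix}L_{\mathrm D}(\boldsymbol E-\boldsymbol V)\\0\end{bmatrix}
=\begin{bmatrix}L_{11}&L_{12}\\L_{12}^{\mathsf T}&L_{22}\end{bmatrix}
\begin{bmatrix}\boldsymbol V\\\boldsymbol U\end{bmatrix}.\tag{1b}
$$

Eliminating $\boldsymbol U$ (Kron reduction, see [8]) gives

$$
\boldsymbol V=X\boldsymbol E,\qquad
X:=\big(L_{\mathrm D}+L_{11}-L_{12}L_{22}^{-1}L_{12}^{\mathsf T}\big)^{-1}L_{\mathrm D},
$$

where the term containing $L_{22}$ is absent if every bus has a generator. The coupling matrix $\Gamma:=L_{\mathrm D}X$ is symmetric. By Lemma 8 in the Appendix,

$$
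X\text{ is invertible},\qquad X\mathbf 1=\mathbf 1,\qquad X_{ik}>0\ \text{ for all } i,k.\tag{2}
$$

Put

$$
q(\delta):=\Im\big(\boldsymbol E\circ\overline{X\boldsymbol E}\big),\qquad w:=M^{-1}L_{\mathrm D}\mathbf 1 .
$$

The vector $w$ is positive, and $M^{-1}\Gamma=\operatorname{diag}(w)X$. Since $q_i(\delta)=E_iV_i\sin(\delta_i-\theta_i)$, equation (1a) reads

$$
\ddot\delta=F(\delta,\dot\delta),\qquad F(\delta,\omega):=M^{-1}(f-D\omega)-w\circ q(\delta).\tag{3}
$$

As $q$ is smooth and periodic, $F$ is globally Lipschitz. Solutions are therefore unique and exist for all time.

## III. Synchronization of Generator Pair

For $i\neq j$, let $\mathcal X_{ij}:=\{x\in\mathbb R^n:x_i=x_j\}$. We say that a complex vector lies in a real subspace if its real and imaginary parts do.

**Definition 1.** The system (1) *preserves* a subspace $\mathcal X\subseteq\mathbb R^n$ if $\delta(0),\dot\delta(0)\in\mathcal X$ implies $\delta(t),\boldsymbol V(t)\in\mathcal X$ for all $t\geq0$. Generators $i$ and $j$ are *synchronized* if it preserves $\mathcal X_{ij}$.

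The system preserves $\mathcal X$ if and only if

$$
X\boldsymbol E\in\mathcal X\quad\text{and}\quad F(\delta,\omega)\in\mathcal X\qquad\text{for all }\delta,\omega\in\mathcal X.\tag{4}
$$

For necessity, evaluate $\boldsymbol V$ and $\ddot\delta$ at $t=0$. For sufficiency, solve (3) inside $\mathcal X$ and use uniqueness.

Let $\Pi_{ij}$ be the matrix that exchanges coordinates $i$ and $j$, and let $\mathcal S_{ij}$ be the set of real matrices commuting with it. A diagonal matrix belongs to $\mathcal S_{ij}$ exactly when its $i$th and $j$th diagonal entries agree. We can now state the main theorem.

**Theorem 2** ([1, Theorem 2]). *For the system (1), under the assumptions of Section II, suppose that $M_i=M_j$ with $i\ne j$.*

1. *For $n=2$, generators $i$ and $j$ are synchronized if and only if $D_i=D_j$, $f_i=f_j$, and $E_i=E_j$.*
2. *For $n\geq3$, they are synchronized if and only if these three equalities hold and $\Gamma\in\mathcal S_{ij}$.*

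It takes no extra work to treat a partition $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_{\widehat n}\}$ of $\mathcal G$ into nonempty clusters. Let $\mathcal X_{\mathrm{cl}}\subseteq\mathbb R^n$ consist of the vectors that are constant on each cluster. The indicator vectors $p_1,\dots,p_{\widehat n}$ of the clusters form a basis of this space. It contains $\mathbf 1$ and is closed under entrywise operations. In particular,

$$
E\in\mathcal X_{\mathrm{cl}}\ \text{ and }\ X\mathcal X_{\mathrm{cl}}\subseteq\mathcal X_{\mathrm{cl}}
\quad\Longrightarrow\quad
X\boldsymbol E,\ q(\delta)\in\mathcal X_{\mathrm{cl}}\ \text{ for all }\delta\in\mathcal X_{\mathrm{cl}}.\tag{5}
$$

**Proposition 3.** *Under the assumptions of Section II, the system (1) preserves $\mathcal X_{\mathrm{cl}}$ if and only if both of the following hold:*

- **(a)** *$E$, $M^{-1}f$, and $M^{-1}D\mathbf 1$ lie in $\mathcal X_{\mathrm{cl}}$;*
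- **(b)** *$\widehat n=1$, or $\mathcal X_{\mathrm{cl}}$ is invariant under $M^{-1}\Gamma$.*

*Proof.* Assume (4) for $\mathcal X_{\mathrm{cl}}$. At $\delta=\frac\pi2p_\ell$, we have $\Im(X\boldsymbol E)=X(E\circ p_\ell)$. Hence the injective linear map $x\mapsto X(E\circ x)$ sends $\mathcal X_{\mathrm{cl}}$ into itself, and so onto itself. Choose $x\in\mathcal X_{\mathrm{cl}}$ with

$$
X(E\circ x)=\mathbf 1=X\mathbf 1 .
$$

Then $E\circ x=\mathbf 1$, so $E\in\mathcal X_{\mathrm{cl}}$. It follows that $E\circ\mathcal X_{\mathrm{cl}}=\mathcal X_{\mathrm{cl}}$, whence $X\mathcal X_{\mathrm{cl}}=\mathcal X_{\mathrm{cl}}$, and (5) applies.

Since $q(0)=0$, the vectors

$$
M^{-1}f=F(0,0),\qquad M^{-1}D\mathbf 1=F(0,0)-F(0,\mathbf 1),\qquad w\circ q(\delta)=F(0,0)-F(\delta,0)
$$

lie in $\mathcal X_{\mathrm{cl}}$ for $\delta\in\mathcal X_{\mathrm{cl}}$. The first two complete (a). If $\widehat n\geq2$, let $i,j$ share a cluster and let $\mathcal I_\ell$ be another cluster. At $\delta=\frac\pi2p_\ell$, we have $w_iq_i=w_jq_j$, while (5) and (2) give

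$$
q_j=q_i=-E_i\,[X(E\circ p_\ell)]_i<0 .
$$

Thus $w\in\mathcal X_{\mathrm{cl}}$, and $M^{-1}\Gamma=\operatorname{diag}(w)X$ leaves $\mathcal X_{\mathrm{cl}}$ invariant. This is (b).

Conversely, assume (a) and (b), and let $\delta,\omega\in\mathcal X_{\mathrm{cl}}$. By (a), $M^{-1}(f-D\omega)\in\mathcal X_{\mathrm{cl}}$. If $\widehat n=1$, then $\boldsymbol E$ is a multiple of $\mathbf 1$, so $X\boldsymbol E=\boldsymbol E$ and $q(\delta)=0$, which gives (4). Otherwise $w=M^{-1}\Gamma\mathbf 1\in\mathcal X_{\mathrm{cl}}$, so $X=\operatorname{diag}(w)^{-1}M^{-1}\Gamma$ leaves $\mathcal X_{\mathrm{cl}}$ invariant, and (5) gives (4). ∎

*Proof of Theorem 2.* Apply Proposition 3 to the partition consisting of $\{i,j\}$ and singletons, for which $\mathcal X_{\mathrm{cl}}=\mathcal X_{ij}$ and $\widehat n=n-1$. As $M_i=M_j$, condition (a) consists of the three stated equalities. For $n=2$, condition (b) holds automatically.

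For $n\geq3$, condition (b) says that $\Gamma\mathcal X_{ij}\subseteq M\mathcal X_{ij}=\mathcal X_{ij}$. A matrix commutes with the reflection $\Pi_{ij}$ exactly when it leaves both eigenspaces, $\mathcal X_{ij}$ and $\mathcal X_{ij}^{\perp}$, invariant. For the symmetric matrix $\Gamma$, invariance of the first implies invariance of the second. Hence (b) is equivalent to $\Gamma\in\mathcal S_{ij}$. ∎

*Remark 4.* The criterion (4), the facts (2), and evaluation at phase differences $0$ and $\pi/2$ are all used in [1]. There, too, $E_i=E_j$ ultimately comes from invertibility of $X$ and $X\mathbf 1=\mathbf 1$. The final step from invariance to commutation is standard; see, e.g., [3, Section II]. The simplification comes from the surjectivity argument and from keeping the power term in the factored form $w\circ q$. With these, the scalar identities of [1, Proposition 4], their reductions in [1, Corollaries 5 and 6], and [1, Lemmas 13–15] are no longer needed.

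## IV. Synchronization of Generator Partition

We keep the assumptions of Section II. Let $\mathcal S_{\mathrm{cl}}$ be the set of matrices that lie in $\mathcal S_{ij}$ whenever $i\neq j$ share a cluster of $\mathcal I$. The following two notions are due to [1].

**Definition 5.** With respect to $\mathcal I$, the system (1) is *strongly synchronized* if any two generators in a common cluster are synchronized. It is *weakly synchronized* if it preserves $\mathcal X_{\mathrm{cl}}$.

Proposition 3 thus characterizes weak synchronization for all partitions and all positive inertias. For a single cluster, only (a) remains, and if also $n=2$, the two notions coincide. This recovers [1, Proposition 9]. The two main results of [1] on partitions follow just as directly.

**Theorem 6** ([1, Theorem 10]). *Suppose that $n\geq3$ and $M\in\mathcal S_{\mathrm{cl}}$. Strong synchronization with respect to $\mathcal I$ holds if and only if $D,\Gamma\in\mathcal S_{\mathrm{cl}}$ and $f,E\in\mathcal X_{\mathrm{cl}}$.*

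*Proof.* As in [1], combine the conditions of Theorem 2 over all pairs within clusters. ∎

**Theorem 7.** *Suppose that $\widehat n\geq2$ and $M\in\mathcal S_{\mathrm{cl}}$. Weak synchronization with respect to $\mathcal I$ holds if and only if*

$$
D\in\mathcal S_{\mathrm{cl}},\qquad f,E\in\mathcal X_{\mathrm{cl}},\qquad \Gamma\mathcal X_{\mathrm{cl}}\subseteq\mathcal X_{\mathrm{cl}}.
$$

*The last condition implies $L_{\mathrm D}\in\mathcal S_{\mathrm{cl}}$.*

*Proof.* Since $M\mathcal X_{\mathrm{cl}}=\mathcal X_{\mathrm{cl}}$, the factor $M^{-1}$ can be dropped throughout Proposition 3. The final claim follows from $L_{\mathrm D}\mathbf 1=\Gamma\mathbf 1\in\mathcal X_{\mathrm{cl}}$. ∎

Theorem 7 contains [1, Theorem 11], where the conditions on $D$, $f$, and $E$ are hypotheses and $L_{\mathrm D}\in\mathcal S_{\mathrm{cl}}$ is listed as a separate requirement.

## V. Illustrative Example

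Join three generator buses to a fourth bus that has no generator. Let $m=(1,2,3)^{\mathsf T}$, $\chi_i=\chi_{i4}=1/m_i$, $f=0$, and $E=\mathbf 1$. By (1b), the fourth bus has voltage $\boldsymbol U=m^{\mathsf T}\boldsymbol E/6$, and $\boldsymbol V=(\boldsymbol E+\boldsymbol U\mathbf 1)/2$. Therefore

$$
X=\frac12I+\frac1{12}\mathbf 1m^{\mathsf T},\qquad
\Gamma=\frac1{12}\begin{bmatrix}7&2&3\\2&16&6\\3&6&27\end{bmatrix}.
$$

The diagonal entries of $\Gamma$ are distinct, so $\Gamma$ lies in no $\mathcal S_{ij}$. For $M=D=I$, Theorem 2 shows that no pair is synchronized.

For $M=D=\operatorname{diag}(m)$, however, $M^{-1}\Gamma=X$ leaves every subspace containing $\mathbf 1$ invariant. By Proposition 3, every pair is then synchronized. Thus permutation symmetry of $\Gamma$ is not necessary when the inertias differ.

## VI. Conclusions

We reproved the pair and partition theorems of [1] from a single proposition, for connected lossless networks with positive generator amplitudes. The voltage requirement alone forces equal amplitudes within clusters and invariance of $\mathcal X_{\mathrm{cl}}$ under $X$. The dynamics add only that $f_i/M_i$, $D_i/M_i$, and, if there are at least two clusters, $M_i\chi_i$ are constant on each cluster.

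## Appendix

The following facts are standard and are also used in [1]. Positivity is proved by the usual discrete minimum principle.

**Lemma 8.** *The matrix $X$ is well defined and satisfies (2).*

*Proof.* Let $A:=L+\operatorname{diag}(L_{\mathrm D},0)$. By connectedness,

$$
v^{\mathsf T}Av=\sum_{\text{lines }\{r,s\}}\frac{(v_r-v_s)^2}{\chi_{rs}}+\sum_{r\in\mathcal G}\frac{v_r^2}{\chi_r}>0
$$

for real $v\neq0$. Hence $L_{22}$ and its Schur complement in $A$ are positive definite, so $X$ exists and is invertible. For any $y\in\mathbb R^n$, the vector $Xy$ consists of the first $n$ entries of the solution of $Av=(L_{\mathrm D}y,0)$. Since $L\mathbf 1=0$, the solution for $y=\mathbf 1$ is $v=\mathbf 1$. Thus $X\mathbf 1=\mathbf 1$.

Now let $y=e_k$, so that $Av=\chi_k^{-1}e_k$, and suppose that $v$ has a nonpositive minimum, attained at bus $r$. The number $(Av)_r\geq0$ is the sum of the nonpositive terms $(v_r-v_s)/\chi_{rs}$ over the neighbors $s$ of $r$, plus $v_r/\chi_r\le0$ if $r\in\mathcal G$. All these terms must vanish. Hence $r\neq k$, and every neighbor of $r$ also attains the minimum. By connectedness, bus $k$ attains it, which is a contradiction. So $v$, and with it $Xe_k$, is positive. ∎
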